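# A Short Convergence Proof for the Generalized Newton Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian proved that if $\|A^{-1}\|<\frac14$, then the absolute value equation (AVE) $Ax-|x|=b$ has exactly one solution, and the generalized Newton method converges to it linearly from every starting point. We derive the whole theorem, in its known stronger form with $\|A^{-1}\|<\frac13$, from one elementary inequality. The inequality forces the set of periodic points of the Newton map to have diameter zero, which gives existence, uniqueness and finite termination together. It also gives the rate. No solvability theorem, fixed point theorem or perturbation lemma is used. A variant of the argument proves finite termination when $\|A^{-1}\|<\sqrt2-1$ in the 2-norm.

**Keywords:** absolute value equation, generalized Newton method, linear convergence, finite termination

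## 1. Introduction

Given $A\in R^{n\times n}$ and $b\in R^n$, the absolute value equation (AVE) asks for an $x\in R^n$ with

$$Ax-|x|=b. \tag{1}$$

Mangasarian [7] proposed to solve it by the generalized Newton iteration

$$(A-D(x^i))x^{i+1}=b,\qquad D(x)=diag(sign(x)). \tag{2}$$

His main theorem [7, Proposition 7] assumes that $\|A^{-1}\|<\frac14$ and $D(x^i)\ne0$. It concludes that (1) has exactly one solution for each $b$, and that the iterates exist and converge to it linearly for each $x^0$. Griewank, Bernt, Radons and Streubel [4] and Bello Cruz, Ferreira and Prudente [2] showed that $\|A^{-1}\|<\frac13$ alone is enough, and [4] also proves finite termination. See also [6] and [5, Remark 1].

The simplest earlier proof known to us is the exact case of [2, Theorem 2], which follows the plan of [7]. It has three parts:

(i) A unique solution is supplied by a theorem of Mangasarian and Meyer [8, Proposition 4]. One could instead apply the contraction mapping theorem to the auxiliary map $x\mapsto A^{-1}(b+|x|)$.

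(ii) The Banach perturbation lemma shows that $(A-D(x))^{-1}$ exists and bounds its norm.

(iii) This bound is combined with an estimate of the linearization error between an iterate and the solution.

The argument in [4, Section 5] also starts from a given solution and uses the perturbation lemma, together with a nonsmooth mean value theorem.

In Section 2 we compare the Newton steps from two *arbitrary* points. This takes no more work than (iii) alone, and it makes (i) and (ii) unnecessary. The conclusions of that section are known, and the contribution is the proof. Section 3, which the proof does not need, carries the same idea up to $\|A^{-1}\|<\sqrt2-1$, a range that we have not found in the literature. Section 4 closes with a question.

Several ingredients have earlier sources. The null vector argument and the splitting in (5) below are adapted from [7, Lemma 2 and equation (16)]. It is well known that an iteration such as (2) must terminate or cycle; see for example [1]. Inequality (4) says that the Newton map satisfies the contractive condition of Reich [10] when $\|A^{-1}\|<\frac13$, and Ćirić [3] treated such conditions by estimating diameters of orbits. We invoke no result of these papers.

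Our notation is as follows. Both $|x|$ and $sign(x)$ are taken componentwise, with $sign(0)=0$. The symbol $\|\cdot\|$ stands for the 2-norm and the matrix norm it induces. The matrix $A$ is nonsingular throughout, and $\alpha=\|A^{-1}\|$. We use three facts, each evident one component at a time:

$$D(x)x=|x|,\qquad \|D(x)z\|\le\|z\|,\qquad \|\,|x|-|y|\,\|\le\|x-y\|. \tag{3}$$

## 2. Convergence of the Generalized Newton Method

Write (2) as $x^{i+1}=N(x^i)$, where $N(x)=(A-D(x))^{-1}b$ is the **Newton map**.

**Lemma 1 (Comparison of Two Newton Steps)** *Let $\alpha<1$. Then $N$ is defined on all of $R^n$, its fixed points are exactly the solutions of (1), and for all $x,y\in R^n$:*

$$\|N(x)-N(y)\|\le\alpha\big(\|N(x)-x\|+\|x-y\|+\|N(y)-y\|\big). \tag{4}$$

**Proof:** If $Az=D(x)z$, then $\|z\|\le\alpha\|z\|$ and so $z=0$. Thus $A-D(x)$ is nonsingular. The equation $N(x)=x$ means $(A-D(x))x=b$, which is (1). Finally,

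$$AN(x)=b+D(x)N(x)=b+|x|+D(x)(N(x)-x). \tag{5}$$

Subtracting the same identity for $y$, multiplying by $A^{-1}$ and using (3) gives (4). ■

**Proposition 2 (Unique Solvability and Linear Convergence)** *Let $\alpha=\|A^{-1}\|<\frac13$. Then for each $b$ the AVE (1) has exactly one solution $\bar x$. For each $x^0$ the iteration (2) is well defined, reaches $\bar x$ after finitely many steps, and satisfies*

$$\|x^{i+1}-\bar x\|\le\frac{2\alpha}{1-\alpha}\,\|x^i-\bar x\|\quad\text{for all } i\ge0,\qquad\text{where }\frac{2\alpha}{1-\alpha}<1. \tag{6}$$

**Proof:** Let $S$ be the set of periodic points of $N$, that is, the union of its cycles, fixed points included. Since $N(x)$ depends only on $sign(x)$, the map $N$ has finitely many values. Hence every Newton sequence enters $S$, and $S$ is a nonempty finite set that $N$ permutes.

The diameter $d$ of $S$ therefore equals $\|N(x)-N(y)\|$ for some $x,y\in S$. By (4),

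$$d\le3\alpha d,$$

so $d=0$ and $S$ is a single point $\bar x$. This point is the one and only fixed point of $N$, hence the unique solution of (1), and every Newton sequence reaches it.

Putting $x=x^i$ and $y=\bar x$ in (4) gives

$$\|x^{i+1}-\bar x\|\le\alpha\big(\|x^{i+1}-x^i\|+\|x^i-\bar x\|\big)\le\alpha\|x^{i+1}-\bar x\|+2\alpha\|x^i-\bar x\|,$$

which is (6). ■

This proves [7, Proposition 7] in full, without the condition $D(x^i)\neq0$. It also covers [7, Lemma 6], whose hypothesis at $D=0$ reads $\alpha<\frac13$. Since (3) holds in every $p$-norm, so does the proof.

**Remark 3** *The factor in (6) cannot be lowered. For $0<\alpha<1$ take $n=1$, $A=1/\alpha$ and $b=-1-1/\alpha$, so that $\bar x=-1$. Any $x^0>0$ gives $x^1=-\frac{1+\alpha}{1-\alpha}$, and therefore*

$$\frac{|x^1-\bar x|}{|x^0-\bar x|}=\frac{2\alpha}{(1-\alpha)(1+x^0)}.$$

*This tends to $\frac{2\alpha}{1-\alpha}$ as $x^0\downarrow0$. In particular, a Newton step can increase the error as soon as $\alpha>\frac13$.*

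## 3. Finite Termination under a Weaker Assumption

By Remark 3, a proof that reduces $\|x^i-\bar x\|$ at every step cannot go past $\alpha=\frac13$. An argument about the set $S$ can, if we measure $S$ by its variance instead of its diameter. We first need a scalar inequality. Put $\kappa=1+\sqrt2$, so that $\kappa^2=1+2\kappa$ and $\kappa+1=\sqrt2\,\kappa$.

**Lemma 4** *Let $\mu\ge0$, and define $h(s)=(s-\mu)^2$ for $s\le0$ and $h(s)=0$ for $s>0$. Then for all real $s$ and $t$:*

$$(sign(s)\,t-\mu)^2\le\kappa^2(t-\mu)^2+2\kappa\,(h(s)-h(t)). \tag{7}$$

**Proof:** Because $h(t)\le(t-\mu)^2$, the right side is at least $(t-\mu)^2+2\kappa h(s)$. This settles three cases:

- If $s>0$, the left side is $(t-\mu)^2$.
- If $s=0$, it is $\mu^2=h(s)$.
- If $s<0$ and $t\le0$, it is $(t+\mu)^2\le(t-\mu)^2$.

In the remaining case $s<0<t$ we have $h(s)\ge\mu^2$ and $h(t)=0$. The right side minus the left side is then at least

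$$\kappa^2(t-\mu)^2+2\kappa\mu^2-(t+\mu)^2=2\kappa\,(t-\sqrt2\,\mu)^2\ge0.$$

■

**Proposition 5 (Finite Termination)** *Let $\alpha=\|A^{-1}\|<\sqrt2-1$ in the 2-norm. Then for each $b$ the AVE (1) has exactly one solution. For each $x^0$ the iteration (2) is well defined and reaches this solution after finitely many steps.*

**Proof:** As in the proof of Proposition 2, the periodic points form a nonempty finite set $S$ that $N$ permutes, and it suffices to show that $S$ is a single point. Let $m$ be the mean of $S$ and let $V=\sum_{x\in S}\|x-m\|^2$. The mean minimizes the sum of squared distances to the points of $S=N(S)$. Comparing it with the point $A^{-1}(b+|m|)$ and using the first equality in (5), we get

$$V\le\sum_{x\in S}\|N(x)-A^{-1}(b+|m|)\|^2\le\alpha^2\sum_{j=1}^n\sum_{x\in S}\big(sign(x_j)N(x)_j-|m_j|\big)^2. \tag{8}$$

Fix $j$ and choose $\epsilon\in\{1,-1\}$ with $\epsilon m_j=|m_j|$. Apply (7) with $\mu=\epsilon m_j$, $s=\epsilon x_j$ and $t=\epsilon N(x)_j$, and sum over $x\in S$. The terms in $h$ cancel because $N$ permutes $S$, which leaves

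$$\sum_{x\in S}\big(sign(x_j)N(x)_j-|m_j|\big)^2\le\kappa^2\sum_{x\in S}(x_j-m_j)^2. \tag{9}$$

Together, (8) and (9) give $V\le(\alpha\kappa)^2V$. Since $\alpha<\sqrt2-1=1/\kappa$, we have $V=0$, and $S$ is a single point. ■

## 4. Conclusion

For $\|A^{-1}\|<\frac13$, unique solvability, linear convergence and finite termination all follow from inequality (4) and the fact that there are finitely many sign patterns. Replacing diameter by variance extends finite termination to $\|A^{-1}\|<\sqrt2-1$ in the 2-norm. Some restriction beyond $\|A^{-1}\|<1$ is necessary: an example of [4], reproduced in [9, Section 6], cycles when $A^{-1}$ is $\frac58$ times a $3\times3$ cyclic permutation matrix. We do not claim that $\sqrt2-1$ is the best constant, and we leave open the question of the largest 2-norm bound that excludes cycling in every dimension.
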